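# Learning to Win Parity and Mean-Payoff Games: Polynomially Many Losses with Memory Exponent 1 + ε

Claude

*Autonomous unpublished manuscript*

## Abstract

A player repeatedly plays a finite parity or mean-payoff game. She knows only her own positions and moves, and bounds on the size of the game and on its labels. After a lost play she sees her own positions in it and the weights or priorities collected between them. For every fixed $0<\varepsilon\le1$ we give a deterministic learning rule under which she loses only *polynomially many* of the plays that visit a winning position, whatever the other players do. In a parity game with $N$ positions and priorities at most $2N$, the rule uses $O(N^{1+\varepsilon})$ bits, work space included. In a mean-payoff game with $n$ own positions and integer weights of absolute value at most $W$, it keeps $\tilde O(n^{1+\varepsilon}L)$ bits between plays and uses $\tilde O(n^{1+\varepsilon}L^2)$ bits in all, where $L=\lceil\log(2NW)\rceil$. The rule is not time-efficient. The same method solves min-plus inequalities given by a separation oracle, provided they have a bounded integer solution, and finds approximate fixed points of maximum-norm contractions.

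## 1 Introduction

Several methods are available for solving a parity or mean-payoff game whose graph is given. Progress measures solve mean-payoff games in pseudo-polynomial time [4] and, following Calude et al. [5], parity games in quasi-polynomial time and nearly linear space [13]. Both problems reduce to finding an approximate fixed point of a contraction in the maximum norm. Chen, Li and Yannakakis [6] showed that this takes polynomially many evaluations. A quasi-polynomial time algorithm [15] and a polynomial time algorithm [14] (see the exposition [10]) appeared in 2026.

A player who does not know the graph cannot run these algorithms. Böhme, Göring, Tuza and Unger [3] asked what she can achieve by playing repeatedly against arbitrary opponents. For terminal games, in which every cycle is a draw, they obtained a linear number of lost plays together with linear memory. We study the same question when the cycle decides the winner.

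Two rules suggest themselves. If the whole play is visible, the player can remember every edge she has seen and solve the game known so far. She then loses at most one play per edge, but her memory may be quadratic in the number $N$ of positions. Alternatively, she can keep a progress measure and raise it when she loses. Her memory is then nearly linear, but the bound on her losses is $N^{O(\log N)}$ for parity games and pseudo-polynomial for mean-payoff games. The range of such a measure cannot be made polynomial [7, 11].

One might expect this conflict to be unavoidable. A lost play exhibits a violated constraint chosen by the opponents, as a separation oracle does. For general convex sets, deterministic methods with memory $n^{1+\varepsilon}$ in dimension $n$, where $\varepsilon<1$, need superpolynomially many calls to such an oracle [2].

In Section 4 we prove that parity and mean-payoff games behave differently. The game is finite, the player knows bounds on its size and labels, and she observes her own positions and the labels accumulated between them. We count the lost plays that visit a position from which she could have won.

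- In parity games with priorities at most $2N$, space $O(N^{1+\varepsilon})$ suffices for $N^{O(1/\varepsilon)}$ losses. Space $N(\log N)^{O(1)}$ suffices for $N^{O(\log N/\log\log N)}$ losses.
- In mean-payoff games with weight bound $W$, let her have $n$ positions and $m$ moves, and put $L=\lceil\log(2NW)\rceil$. Keeping $\tilde O(n^{1+\varepsilon}L)$ bits between plays suffices for $m\,n^{O(1/\varepsilon)}L^{O(1/\varepsilon^2)}$ losses.

We know of no earlier rule for either class that combines polynomially many losses with a memory exponent below $2$. Our bounds concern losses and memory. The computation between two plays is an exhaustive search.

The proof treats a winning strategy as a hidden vector $h$ of potentials. Given a guess $y$, lost plays reveal one index at which $y-h$ is not maximal. We turn a procedure that finds an index lying below $\rho$ others into one that finds an index lying below $K\rho$ others, and then discard the data used on the way. After about $\log_K n$ such steps a losing position has been identified.

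The hidden vector and the use of balanced queries come from [6]. Making feedback more reliable by recursion is an idea of [14, 15]. From [14], as explained in [10], we take guesses of a few coordinates with a threshold, and queries that minimize a weighted sum over such guesses. Those algorithms receive a sign for *every* coordinate. Our opponents reveal one index, and may reveal the same one again and again. The main new ingredients are a chain of structures that gains from every possible answer, and a choice of queries that can be stored in little space.

**Standard notation.** We write $\log$ for the binary logarithm. Vectors are compared coordinatewise, and $\mathbf 1_C$ is the indicator vector of a set $C$. The symbol $\tilde O(F)$ stands for $F\,(\log F)^{O(1)}$. Constant factors may depend on $\varepsilon$, but constants in exponents are absolute.

## 2 Terminal games with weights or priorities

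We add labels to the games of [3] and fix one player $p$, the learner. A *game* consists of the following data.

(G1) A finite directed graph on a set $X$ of *positions*. The successors of $x$ form a list $\Gamma(x)$, and $x$ is *terminal* if this list is empty.

(G2) An owner for each non-terminal position. The positions of $p$ form the set $X_p$.

(G3) A set $T_p$ of terminal positions.

(G4) A label on each edge. In a *mean-payoff game* it is an integer *weight* of absolute value at most $W$, where $W\ge1$. In a *parity game* it is a *priority* in $\{1,\dots,d\}$.

Throughout, $N\ge|X|$ and $n\ge|X_p|$ are integers with $2\le n\le N$, and $m=\sum_{x\in X_p}|\Gamma(x)|$. A closed walk is *good* if its total weight is non-negative or, in a parity game, if its largest priority is even.

A *situation* $s$ selects a successor of each non-terminal position. Its restriction to $X_p$ is the *strategy* of $p$. A *play* is a pair $(x_0,s)$. Its *trace* is the sequence $x_0,s(x_0),s(s(x_0)),\dots$, stopped at a terminal position or at the first repetition. Player $p$ *wins* if the trace ends in $T_p$ or closes a good cycle, and *loses* otherwise. A position $x_0$ is *winning* if $p$ has a strategy with which she wins every play that starts at $x_0$.

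By positional determinacy [8, 9], these are the winning positions of the usual games of infinite duration. Giving all edges weight $-1$, or all edges weight $0$, yields the two problems of [3], namely to win and to secure a draw.

A *link* is a walk with at least one edge whose ends lie in $X_p$ and whose inner positions are distinct and lie outside $X_p$. The ends may coincide. In a mean-payoff game the *value* $\omega$ of a link is its total weight. In a parity game it is $(-B)^q$, where $q$ is the largest priority on the link and $B=4n+1$.

If $x\in X_p$ occurs in the trace of a play, we follow $s$ from $x$ until we meet $X_p$ again. This gives *the link of $x$* in that play. If we never meet $X_p$ again, then $x$ has no link. We shall use the following observation.

(L) If a lost play closes a cycle that meets $X_p$, then the values of the links forming this cycle have a negative sum.

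For mean-payoff games this is the definition. In a parity game the cycle consists of at most $n$ links and its largest priority $q$ is odd, so the sum is at most $-B^q+nB^{q-1}<0$.

## 3 Winning strategies and potentials

We define a list $H$ of integers that depends only on the known bounds. For mean-payoff games it is $0,1,\dots,NW$. For parity games it lists all sums

$$2\sum_{l=1}^{\lfloor\log n\rfloor}\mu_lB^{q_l}\qquad\text{with integers } |\mu_l|\le n \text{ and } 1\le q_l\le d .$$

Repetitions are allowed, and $|H|$ denotes the length of the list. Thus $\log|H|$ is $O(\log(NW))$ in the first case and $O(\log n\cdot\log(nd))$ in the second.

The next proposition is a form of the known existence of progress measures [4, 13]. We include the proof because we need integer values in both cases.

**Proposition 3.1** *Let $f$ be a winning strategy for $p$ at $x_0$. Delete the edges leaving $X_p$ that $f$ does not select, and let $G_f$ be the part of the remaining graph that is reachable from $x_0$. Let $Z$ be the set of positions of $X_p$ in $G_f$.*

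*(a) Every terminal position of $G_f$ lies in $T_p$, and every closed walk in $G_f$ is good.*

*(b) There are entries $h_x$ of $H$, for $x\in Z$, such that $h_{x'}\le h_x+\omega$ for every link in $G_f$ from $x$ to $x'$ with value $\omega$.*

**Proof.** (a) Take a shortest path in $G_f$ from $x_0$ to a given terminal position or simple cycle. In the second case continue once around the cycle. This is the trace of a play in which $p$ uses $f$, so $p$ wins it. Every closed walk decomposes into simple cycles and is therefore good.

(b) In a mean-payoff game let $-h_x$ be the least weight of a walk in $G_f$ starting at $x$, the empty walk included. By (a) the minimum is attained by a path, so $0\le h_x\le NW$. Putting a link in front of a walk gives $-h_x\le\omega-h_{x'}$.

In a parity game consider the multigraph on $Z$ whose arcs are the links of $G_f$, each with its largest priority. We assign digits $\mu_r(x)$ for $r=d,d-1,\dots,1$. At stage $r$ we work in subgraphs whose priorities are at most $r$, starting with the whole multigraph.

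- If $r$ is even, put $\mu_r=0$ and remove the arcs of priority $r$.
- If $r$ is odd, number the strong components of the subgraph by consecutive integers, so that arcs between components lead to smaller numbers and a largest component has number $0$. Let $\mu_r(x)$ be the number of the component of $x$, and continue in each component separately. By (a), no component contains an arc of priority $r$.

Whenever $x$ receives a non-zero digit, the number of vertices of its subgraph is at least halved. Hence $h_x=2\sum_r\mu_r(x)B^r$ is an entry of $H$. The digits below $r$ contribute less than $4nB^r/(B-1)=B^r$, in absolute value, to any difference $h_x-h_{x'}$.

Consider an arc from $x$ to $x'$ of priority $q$. If its ends are first separated at a stage $r\ge q$, then $h_x-h_{x'}\ge2B^r-B^r\ge B^q$. Otherwise $q$ is even and the digits with index at least $q$ agree, so $h_x-h_{x'}\ge-B^q$. In both cases $h_{x'}\le h_x+(-B)^q$. □

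## 4 Learning to win

### 4.1 Learning rules and a search problem

Player $p$ can read $X_p$, the lists of her own moves, and the bounds $n$, $N$ and $W$ or $d$. A *learning rule* keeps a bit string that determines her strategy in the next play. After a lost play she is told which of her positions occurred in it and, for each of them, the end and the value of its link, or that there is none. She then updates the string. The initial positions and the strategies of the other players are arbitrary and may depend on her string.

The *memory* of the rule is the maximal length of the string, as in [16]. Its *space* also includes the work space needed for the updates.

We first solve a problem that does not mention games. Let $I$ be a non-empty ordered set of at most $n$ *indices*, where $n\ge2$, and let $H$ be any non-empty finite list of integers. A *hypothesis* $h$ assigns an entry of $H$ to each index in some subset $\operatorname{dom}h$ of $I$. For $y\in\mathbb Z^I$ and $u\in\operatorname{dom}h$ put

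$$\operatorname{rk}_h(y,u)=\bigl|\{j\in\operatorname{dom}h \mid y_j-h_j>y_u-h_u\}\bigr| .$$

Put $\operatorname{rk}_h(y,u)=\infty$ if $u\notin\operatorname{dom}h$. Clearly,

$$y\le y' \text{ and } y_u=y'_u\quad\text{imply}\quad \operatorname{rk}_h(y',u)\ge\operatorname{rk}_h(y,u). \tag{1}$$

A *search procedure* makes queries $y\in\mathbb Z^I$ and receives an arbitrary answer $u\in I$ to each. A hypothesis $h$ is *consistent* if $\operatorname{rk}_h(y,u)\ge1$ for all these pairs. The procedure must output an index that lies in the domain of no consistent hypothesis.

Fix an integer $K$ with $2\le K\le n$, and put

$$\lambda=\lceil\log(2n|H|)\rceil,\qquad D=\lfloor\log_Kn\rfloor+1,\qquad b=\lceil\log n\rceil+1 .$$

Let $k$ be the least positive integer such that

$$\exp(k/K)>nP,\qquad\text{where } P=17Kb^2(k+1)\lambda . \tag{2}$$

Then $k=O(K\log(n\lambda))$ and $P=O(K^2\lambda\log^3(n\lambda))$.

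### 4.2 Boards

Fix a *ceiling* $c\in\mathbb Z^I$. For $v\in I$, a *$v$-sketch* is a sequence

$$e=\bigl((j_0,\eta_0),\dots,(j_k,\eta_k)\bigr)$$

of indices $j_l$ and entries $\eta_l$ of $H$, with $j_0=v$. It is a guess of at most $k+1$ coordinates of a hypothesis. There are at most $2^{(k+1)\lambda}$ such sketches for each $v$. The *height* of $e$ at $y$ is

$$\varphi_e(y)=\max\{\,c_v-\eta_0,\ y_{j_0}-\eta_0,\ \dots,\ y_{j_k}-\eta_k\,\}.$$

The sketch *points to* $u$ at $y$ if $j_l=u$ and $y_u-\eta_l=\varphi_e(y)$ for some $l$. It is *raised* at $y$ if $\varphi_e(y)>c_v-\eta_0$.

If $y_v=c_v$, every $v$-sketch that is not raised points to $v$. Let $z$ be the constant vector with entries $\min_uc_u+\min H-\max H$. Then $z\le c$, and no sketch is raised at $z$.

The following structure tries to eliminate all $v$-sketches for some $v$. We shall see that this certifies a large rank for $v$ at $c$.

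**BOARD algorithm.** A *board* has a ceiling $c$ and a rational *capacity* $a$ with $1\le a\le n$. It is created with a set $A\subseteq I$ of *members*. This set may be enlarged from outside, but must always satisfy $|A|\le a$. The board maintains a point $y\le c$ and a set $E\subseteq A$ of *exposed* members. It works in phases, the first of which begins at its creation. Put

$$\beta=\frac{a}{8Kb^2},\qquad\alpha=\frac\beta n .$$

(B1) The members present at the start of a phase are *old* in that phase, and those added during it are *new*. When $v$ is old for the first time, all $v$-sketches become *alive*. If $M_v$ of them are alive at the start of a phase, each has *mass* $w(e)=2^{-\lfloor\log M_v\rfloor}$ throughout the phase. Their total mass thus lies in $[1,2)$.

(B2) After $\tau$ hits in the phase (see (B4)), the point of the board is $y^\tau$. Let $\nu(\tau)$ be the number of binary ones of $\tau$, and put $\theta_\tau=(b-\nu(\tau))\alpha$. For $\tau\ge1$, let $\tau'$ arise from $\tau$ by replacing its least significant one by zero. For $\tau=0$, read $y^{\tau'}$ as $z$. Then $y^\tau$ is the lexicographically smallest minimizer of

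$$\sum_{e\text{ alive}}w(e)\varphi_e(y)-\theta_\tau\sum_{u\in I}y_u$$

among the integer points with $y^{\tau'}\le y\le c$.

(B3) The *load* of $u$ is the mass of the alive sketches that point to $u$ at the current point. The set $E$ consists of the new members and of the old members whose load was less than $\alpha$ when one of $y^0,\dots,y^\tau$ was chosen.

(B4) An index $u$ is *admissible* if $y_u<c_u$ or $u\in A\setminus E$. A *hit* at an admissible $u$ deletes all alive sketches that point to $u$ at $y$. If an old member $v$ has no sketch left, the board *halts* and outputs the first such $v$. Otherwise a new phase begins if the mass deleted in this phase has reached $\beta$. If it has not, the board moves to its next point.

(B5) A new phase also begins when an enlargement of $A$ brings the number of new members above $a/(2K)$.

The binary schedule in (B2) resembles rebuilding schemes for data structures [1, 12]. Its purpose is to keep the sets $C_\tau=\{u\mid y^\tau_u>y^{\tau'}_u\}$ small.

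**Proposition 4.1** *Every board has the following properties.*

*(a) Each phase contains at most $n$ hits, and there are at most $P$ phases.*

*(b) In each phase, $\sum_\tau|C_\tau|\le nb$.*

*(c) Within a phase the set $E$ only grows, and always $|E|\le a/K$.*

*(d) Let $h$ be a hypothesis and $\rho\ge1$. Suppose that $\operatorname{rk}_h(y,u)\ge\rho$ for every hit, where $u$ is the index hit and $y$ is the point of the board at that time. If the board outputs $v$, then $\operatorname{rk}_h(c,v)\ge K\rho$.*

**Proof.** We begin with two consequences of minimality. In both, only sketches that are alive when $y^\tau$ is chosen are counted.

Let $C$ be a set of indices with $y^\tau_u<c_u$. Adding $\mathbf 1_C$ to $y^\tau$ increases by one the heights of the sketches that point into $C$. By integrality, it leaves the other heights unchanged. Hence

$$w\bigl(\{e\mid e\text{ points into }C\text{ at }y^\tau\}\bigr)\ge\theta_\tau|C|. \tag{3}$$

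If $\varphi_e(y^\tau)>\varphi_e(y^{\tau'})$, the maximum defining $\varphi_e(y^\tau)$ is attained only by terms $y_{j_l}-\eta_l$ with $j_l\in C_\tau$. Subtracting $\mathbf 1_{C_\tau}$ lowers such a height by one, increases no height, and keeps the point in the box of (B2). Hence

$$w\bigl(\{e\mid\varphi_e(y^\tau)>\varphi_e(y^{\tau'})\}\bigr)\le\theta_\tau|C_\tau|. \tag{4}$$

(a) For $\tau<n$ we have $\nu(\tau)\le b-1$, and so $\theta_\tau\ge\alpha$. By (3) and (B3), every admissible index has load at least $\alpha$. Since $n\alpha=\beta$, the $n$-th hit ends the phase at the latest.

Consider a phase after which (B4) starts a new one. Each old member began it with mass less than $2$, so the fractions of their sketches that were deleted add up to at least $\beta/2$. Therefore the numbers $\ln M_v$ decrease by at least $\beta/2$ in total. There are at most $a$ members, and each $\ln M_v$ stays between $0$ and $(k+1)\lambda$. So there are at most

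$$2a(k+1)\lambda/\beta=16Kb^2(k+1)\lambda$$

such phases. Fewer than $2K$ phases are ended by (B5). Together with the last phase, this gives at most $P$.

(b) Let $\delta_\sigma$ be the mass deleted by the hit made at $y^\sigma$, and let $\tau\ge1$. At $y^{\tau'}$ all indices of $C_\tau$ were below the ceiling. By (3), sketches of mass at least $\theta_{\tau'}|C_\tau|=(\theta_\tau+\alpha)|C_\tau|$ pointed into $C_\tau$ there. Each of them has greater height at $y^\tau$, so by (4) those still alive have mass at most $\theta_\tau|C_\tau|$. Consequently,

$$\alpha|C_\tau|\le\sum_{\tau'\le\sigma<\tau}\delta_\sigma .$$

The length of an interval $[\tau',\tau)$ is a power of two smaller than $n$, and intervals of equal length are disjoint. Thus each $\sigma$ lies in at most $b-1$ of them. The masses $\delta_\sigma$ that occur here add up to less than $\beta$, because the phase continued after these hits. It follows that $\sum_{\tau\ge1}|C_\tau|\le(b-1)\beta/\alpha=(b-1)n$. Also $|C_0|\le n$.

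(c) The first assertion is part of (B3). Suppose that a sketch is alive and raised at $y^\tau$. Since it is not raised at $z$, it is counted in (4) for one of the steps $\tau,\tau',\tau'',\dots,0$. By (b), the sketches that have been alive and raised at some point of the phase have total mass at most $b\alpha\cdot nb=b^2\beta$. Together with those deleted in the phase so far, they have mass at most $2b^2\beta=a/(4K)$.

Now suppose that an old member $v$ has load less than $\alpha$ at $y^\tau$. Then $y^\tau_v=c_v$ by (3). Each $v$-sketch that was alive at the start of the phase has been deleted, is raised, or points to $v$. As $\alpha\le1/2$, the first two kinds have mass at least $1/2$. Hence at most $a/(2K)$ old members are exposed. By (B5), there are at most $a/(2K)$ new members.

(d) Suppose that $\operatorname{rk}_h(c,v)<K\rho$. Then $v\in\operatorname{dom}h$. Put

$$t=c_v-h_v,\qquad U=\{j\in\operatorname{dom}h\mid c_j-h_j>t\},$$

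so that $|U|<K\rho$. Call a hit $(y,u)$ *critical* if $u\in\operatorname{dom}h$ and $y_u-h_u\ge t$. For a critical hit the set

$$J(y,u)=\{j\in\operatorname{dom}h\mid y_j-h_j>y_u-h_u\}$$

has at least $\rho$ elements. It is contained in $U$ because $y\le c$.

If there is a critical hit, choose $j_1,\dots,j_k$ independently and uniformly from $U$. They all miss a given $J(y,u)$ with probability at most $\exp(-k/K)$. There are at most $nP$ hits, so by (2) some choice meets all these sets. If there is no critical hit, put $j_1=\dots=j_k=v$.

Let $e$ be the $v$-sketch with these indices and with $\eta_l=h_{j_l}$. If $e$ were deleted by a hit $(y,u)$, we would have $y_u-h_u=\varphi_e(y)\ge t$. The hit would be critical, and some $j_l\in J(y,u)$ would give $\varphi_e(y)>y_u-h_u$, a contradiction. Thus $e$ is never deleted, and the board cannot output $v$. □

The points of a board may have very long coordinates, but they have short descriptions.

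**Proposition 4.2** *The indices in $C_\tau$ can be ordered so that, for each of them, $y^\tau_u=t+\eta-\eta'$. Here $\eta,\eta'$ are entries of $H$, and $t$ is a coordinate of $c$, a coordinate of $y^{\tau'}$, or $y^\tau_j$ for an earlier $j\in C_\tau$.*

**Proof.** List indices of $C_\tau$ with this property for as long as possible. Suppose that a non-empty set $C$ remains. For $u\in C$ we have $y^\tau_u\ne c_u$, so both points $y^\tau\pm\mathbf 1_C$ lie in the box of (B2).

In the maximum defining $\varphi_e(y^\tau)$, a term $y_{j_l}-\eta_l$ with $j_l\in C$ equals neither $c_v-\eta_0$ nor a term with an index outside $C$. Otherwise the list could be extended. By integrality,

$$\varphi_e(y^\tau+\mathbf 1_C)+\varphi_e(y^\tau-\mathbf 1_C)=2\varphi_e(y^\tau)$$

for every sketch. The same identity holds for the function minimized in (B2). So $y^\tau-\mathbf 1_C$ is also a minimizer, and it is lexicographically smaller than $y^\tau$, a contradiction. □

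### 4.3 Increasing the rank

A single board cannot use an answer that names an exposed member at the ceiling. We therefore hand the exposed members to a second board of smaller capacity, and so on until none is left.

**RANK algorithm.** The procedure $\mathrm{RANK}(0,c)$ queries $c$ and returns the answer.

For $i\ge1$, the procedure $\mathrm{RANK}(i,c)$ keeps boards $\mathcal B_0,\dots,\mathcal B_{D-1}$ with ceiling $c$. Board $\mathcal B_j$ has capacity $n/K^j$, members $A_j$, exposed members $E_j$ and point $y^{(j)}$. The boards are created in order, with $A_0=I$ and $A_{j+1}=E_j$. Then the following steps are repeated.

(R1) Let $y$ be the coordinatewise minimum of the points $y^{(j)}$, and compute $u=\mathrm{RANK}(i-1,y)$.

(R2) If $y_u<c_u$, take the least $j$ with $y^{(j)}_u=y_u$. Otherwise take the $j$ with $u\in A_j\setminus E_j$. Hit $\mathcal B_j$ at $u$. If it halts, discard all boards and return its output.

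(R3) For $l=j,\dots,D-2$, in this order, restore the equality $A_{l+1}=E_l$. If $\mathcal B_l$ has just been created or has just begun a phase, replace $\mathcal B_{l+1}$ by a newly created board with members $E_l$. Otherwise enlarge $A_{l+1}$ to $E_l$.

**Theorem 4.3** *Let the answers to the queries of $\mathrm{RANK}(D,0)$ be arbitrary.*

*(a) The procedure stops after at most $Q=(2nP^D)^D=n^{O(D)}\lambda^{O(D^2)}$ queries.*

*(b) Its output lies in the domain of no consistent hypothesis.*

*(c) It needs to keep only $\tilde O(nK^2\lambda)$ bits between queries.*

*(d) Suppose that each entry of $H$ has at most $S$ bits and can be computed from its place in the list in space $O(S+\lambda)$. Then the procedure runs in space $\tilde O(nK^2\lambda^2)+O(S)$, with the coordinates of a query produced on demand.*

**Proof.** By Proposition 4.1(c), step (R3) is possible and respects the capacities. Moreover, $|E_{D-1}|\le n/K^D<1$. The sets $A_j\setminus E_j$ are therefore disjoint and cover $I$, so (R2) is well defined. In both of its cases $u$ is admissible for $\mathcal B_j$, and

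$$y\le y^{(j)},\qquad y_u=y^{(j)}_u. \tag{5}$$

(a) Consider one call with $i\ge1$. A board in place $j+1$ is created only when a board in place $j$ begins a phase. By Proposition 4.1(a), the boards in place $j$ have at most $P^{j+1}$ phases altogether. Every execution of (R1) is followed by a hit. Hence (R1) is executed at most $n(P+\dots+P^D)\le2nP^D$ times, and the bound $Q$ follows by induction on $i$. For its asymptotic form, note that $K^D\le n^2$ and $P\le K^2\lambda^{O(1)}$.

(b) Let $h$ be consistent. We show by induction that the output $v$ of every call $\mathrm{RANK}(i,c)$ satisfies $\operatorname{rk}_h(c,v)\ge K^i$. For $i=0$ this is consistency. For $i\ge1$, the induction hypothesis together with (1) and (5) shows that all hits satisfy the assumption of Proposition 4.1(d) with $\rho=K^{i-1}$. That proposition gives the claim.

The final output thus has rank at least $K^D>n$. This is possible only outside $\operatorname{dom}h$.

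(c) At the time of a query, $D$ calls with $D$ boards each are waiting. For each board we store its *history*: the initial members, the non-empty enlargements and the indices hit, in their order. A history has $O(nP\log n)$ bits.

The state of a board is determined by its history, capacity and ceiling. The ceiling of the outermost call is $0$, and every other ceiling is determined by the boards of the call above. Hence $O(D^2nP\log n)$ bits determine the whole state.

(d) With each history we also store its division into phases and all points of these phases. A point $y^\tau$ is stored as the list of its changes against $y^{\tau'}$. By Proposition 4.2, each change is described by a *record* consisting of an index, a pointer to an earlier record, and the places of two entries of $H$. The entries of $z$ have the same form. Each coordinate of a ceiling is $0$ or a coordinate of a point stored by the call above.

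Pointers thus lead only to records of the same board or of enclosing calls, and these are still present. By Proposition 4.1(a) and (b), there are $O(D^2Pnb)$ records at any time. Each has $O(\lambda)$ bits.

Following the pointers recovers any stored coordinate in space $O(S+\lambda)$. For any sketch we can therefore decide whether, and by which hit, it was deleted. By enumerating sketches we obtain the numbers $M_v$, the loads, and the value of the function in (B2) at a described point. These computations are exact and take space $O(S+k\lambda)$.

To find the next point, enumerate all lists of at most $n$ further records and discard those that do not describe a point of the box. Keep the best remaining point, breaking ties lexicographically. By Proposition 4.2 this is $y^\tau$. The same computations rebuild all records from the histories, so (c) and (d) hold simultaneously. □

### 4.4 Latest Faulty Position

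We return to games, with the list $H$ of Section 3. To obtain the answer to a query, the player works through her lists of moves, as in the rule LNWP of [3].

**LFP algorithm (Latest Faulty Position).** Player $p$ keeps a set $I\subseteq X_p$, initially $X_p$, and a run of $\mathrm{RANK}(D,0)$ on $I$. Let $y$ be its pending query. For each $x\in X_p$ she also keeps a pointer into $\Gamma(x)$, which defines her strategy. All pointers are set to the heads of their lists whenever a new query is made.

A position $x\in I$ in the trace of a lost play is *faulty* if one of the following holds.

(F1) It has no link.

(F2) Its link ends outside $I$.

(F3) Its link has value $\omega$ and ends at some $x'\in I$ with $y_{x'}>y_x+\omega$.

After a lost play with a faulty position, she takes the last such position $x$ in the trace and advances its pointer. If the pointer was already at the end of $\Gamma(x)$, she gives $x$ as the answer to the query instead. When the run stops, she removes its output from $I$ and starts a new run, unless $I$ is empty. After all other plays she changes nothing.

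**Theorem 4.4** *Let $p$ apply LFP, with parameter $2\le K\le n$, in any sequence of plays of a finite mean-payoff or parity game, with the information specified in Subsection 4.1.*

*(a) At most $mnQ=m\,n^{O(D)}\lambda^{O(D^2)}$ lost plays have a winning position of $p$ in their trace.*

*(b) The memory of the rule is $\tilde O(nK^2\lambda)+O(n\log N)$.*

*(c) Its space is $\tilde O(nK^2\lambda^2)+O(n\log N)$, with an additional $O(d\log n)$ for parity games.*

*Here $\lambda=O(\log(NW))$ for mean-payoff games and $\lambda=O(\log n\cdot\log(nd))$ for parity games.*

**Proof.** (a) Each query is answered after at most $m$ lost plays with a faulty position. Each run makes at most $Q$ queries, and there are at most $n$ runs. It therefore suffices to show that every lost play visiting a winning position has a faulty position.

Let $x_0$ be winning. Take $f$, $G_f$, $Z$ and $h$ from Proposition 3.1. We claim that $Z\subseteq I$ at all times. This is true at the start. Suppose that it holds during some run, so that $h$ is a hypothesis with domain $Z$.

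Let $x$ be the answer to a query $y$ of this run. If $x\notin Z$, its rank is infinite. If $x\in Z$, its pointer has passed through all of $\Gamma(x)$ while $y$ was pending. In particular, $x$ was faulty in a lost play in which the move $f(x)$ was made. From $x$ on, this play stayed in $G_f$ until it met $X_p$ again. It did meet $X_p$ again, for otherwise it would have been won by Proposition 3.1(a). So the link of $x$ lies in $G_f$ and ends at some $x'\in Z\subseteq I$.

Only (F3) is possible, and Proposition 3.1(b) gives

$$y_{x'}-h_{x'}>(y_x+\omega)-(h_x+\omega)=y_x-h_x .$$

Thus $\operatorname{rk}_h(y,x)\ge1$, and $h$ is consistent. By Theorem 4.3(b), the output of the run is not in $Z$. This proves the claim.

Now consider a lost play that visits $x_0$, and follow its situation from $x_0$. By Proposition 3.1(a) we meet $X_p$. The first position met lies in $Z$, and hence in $I$. Suppose that no position is faulty. Then from there on each link leads from $I$ to $I$, and the links eventually run around the cycle of the play. Adding the inequalities $y_{x'}\le y_x+\omega$ around this cycle contradicts (L).

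(b), (c) The set $I$ and the pointers take $O(n\log N)$ bits. The observed links take $O(n\lambda)$ bits, where in a parity game the priority is stored in place of the value. The bounds follow from Theorem 4.3(c) and (d), with $S=O(\lambda)$ for mean-payoff games and $S=O(d\log n)$ for parity games. □

**Corollary 4.5** *Let $0<\varepsilon\le1$. In the setting of Theorem 4.4, count the lost plays that visit a winning position.*

*(a) In parity games with $d\le2N$, space $O(N^{1+\varepsilon})$ suffices for $N^{O(1/\varepsilon)}$ losses. Space $N(\log N)^{O(1)}$ suffices for $N^{O(\log N/\log\log N)}$ losses.*

*(b) In mean-payoff games let $L=\lceil\log(2NW)\rceil$. Memory $\tilde O(n^{1+\varepsilon}L)$ and space $\tilde O(n^{1+\varepsilon}L^2)$ suffice for $m\,n^{O(1/\varepsilon)}L^{O(1/\varepsilon^2)}$ losses. Memory $\tilde O(nL)$ and space $\tilde O(nL^2)$ suffice for $m\,L^{O(\log^2n)}$ losses.*

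**Proof.** (a) We may assume $N\ge4$. Take $n=N$, so that $m\le N^2$ and $\lambda=O(\log^2N)$. If $K\ge\log N$, then $\lambda^D\le K^{O(D)}=N^{O(1)}$, and the number of losses is $N^{O(D)}$. Use $K=\lceil\max\{N^{\varepsilon/3},\log N\}\rceil$ for the first assertion and $K=\lceil\log N\rceil$ for the second.

(b) Use $K=\lceil n^{\varepsilon/2}\rceil$ and $K=2$, respectively. □

### 4.5 Min-plus inequalities and contractions

Suppose that some hypothesis with domain $I$ remains consistent as long as the queries are answered. By Theorem 4.3(b) the run cannot stop, so one of its first $Q$ queries receives no answer. This has two applications outside repeated play.

**Corollary 4.6** *Let $0<\varepsilon\le1$. Each of the following problems can be solved deterministically with $n^{O(1/\varepsilon)}L^{O(1/\varepsilon^2)}$ oracle calls, keeping $\tilde O(n^{1+\varepsilon}L)$ bits between calls.*

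*(a) Find a solution of a system of inequalities $\min_j(a_j+y_j)\ge\min_j(a'_j+y_j)$, with coefficients in $\mathbb R\cup\{\infty\}$, that is known to have a solution in $\{0,\dots,R\}^n$. The oracle accepts a point if it is a solution, and otherwise returns one violated inequality. Here $R\ge1$ and $L=\lceil\log(2nR)\rceil$.*

*(b) Given $0<\gamma,\delta<1$ and an oracle evaluating a map $F:[0,1]^n\to[0,1]^n$ with Lipschitz constant $1-\gamma$ in the maximum norm, find $x$ with $\|F(x)-x\|_\infty\le\delta$. Here $L=\lceil\log(2n/(\gamma\delta))\rceil$.*

**Proof.** We use $K=\lceil n^{\varepsilon/2}\rceil$.

(a) Let $H$ list $0,\dots,R$, and let $h$ be a solution with these entries. If $y$ violates an inequality, answer with an index $u$ that minimizes $a_u+y_u$. Some $j$ satisfies $a'_j+h_j\le a_u+h_u$, whereas $a'_j+y_j>a_u+y_u$. Hence $y_j-h_j>y_u-h_u$, and $h$ remains consistent.

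(b) Let $x^*$ be the fixed point and $R=\lceil4/(\gamma\delta)\rceil$. Use the $2n$ indices $(i,\sigma)$ with $\sigma=\pm1$, and let $H$ list $-R,\dots,R$. Put $h_{i,\sigma}=\sigma r_i$, where $r_i$ is an integer nearest to $Rx_i^*$. Write a query as $y_{i,\sigma}=t_i+\sigma Rx_i$, so that

$$y_{i,\sigma}-h_{i,\sigma}=t_i+\sigma(Rx_i-r_i).$$

If some $x_i>1$, answer $(i,-1)$. Failing that, if some $x_i<0$, answer $(i,+1)$. In either case the opposite index shows that the rank is positive.

Otherwise evaluate $F(x)$, and stop if $x$ is as required. If it is not, then $\Delta=\|x-x^*\|_\infty>\delta/2$. Answer $(i,\sigma)$, where $t_i$ is minimal and $\sigma(F(x)_i-x_i)\ge0$. Then

$$\sigma(x_i-x_i^*)\le\sigma(F(x)_i-x_i^*)\le(1-\gamma)\Delta .$$

Some $(j,\sigma')$ satisfies $\sigma'(x_j-x_j^*)=\Delta$. The coordinate of $y-h$ there exceeds the one at $(i,\sigma)$ by at least $R\gamma\Delta-1>0$. So $h$ remains consistent. □

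## 5 Comments and discussion

(a) *Memory requirements.* The exponent $1+\varepsilon$ cannot be replaced by one below $1$. Take a chain of $n$ positions of $p$, each with two moves to positions of another player. From one of these the play must continue along the chain, whose end is a win, and from the other it is lost. Each of the $2^n$ strategies is the only winning one in some such game, and all these games look the same to $p$ at the start. A rule with finitely many losses therefore needs $2^n$ memory states.

For a sparse game with fully visible plays, storing the whole graph already takes nearly linear memory. Theorem 4.4 matters when the graph has many more edges than $p$ has positions, or when the positions of the other players are hidden.

(b) *What is learnt.* As in [3], the guarantee is a bound on losses. Opponents who never exploit a weakness can leave $p$ with a strategy that is not winning. Unlike LNWP, our rule keeps information besides the current strategy, and it has to observe the labels.

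(c) *Convex feasibility.* The memory needed for convex optimization was raised as a problem by Woodworth and Srebro [16]. Blanchard [2] considered convex sets in the unit ball of $\mathbb R^n$ that contain a ball of radius $\delta\ge\exp(-n^{o(1)})$. For fixed $\varepsilon<1$, a deterministic algorithm with $n^{1+\varepsilon}$ bits needs a fixed power of $1/\delta$ separation queries to find a point of such a set, up to factors polynomial in $n$. See also [17]. In the same memory model, Corollary 4.6(a) gives a bound polynomial in $\log R$ for min-plus inequalities.

(d) *Running time.* A board sums over $2^{O(k\lambda)}$ sketches, so we obtain no polynomial time bound. The algorithm of [14] does not directly supply one, because it needs feedback on all coordinates. We do not know whether polynomially many losses, polynomial time and memory exponent $1+\varepsilon$ can be achieved together.

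(e) *Removing $\varepsilon$.* The degree of our polynomial grows as $\varepsilon$ tends to $0$. It remains open whether space $N(\log N)^{O(1)}$ allows polynomially many losses in parity games.

## References

[1] J.L. Bentley and J.B. Saxe, Decomposable searching problems I. Static-to-dynamic transformation, J. Algorithms 1 (1980), 301–358.

[2] M. Blanchard, Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems, Proc. FOCS 2024, arXiv:2404.06720.

[3] T. Böhme, F. Göring, Zs. Tuza and H. Unger, Learning of winning strategies for terminal games with linear-size memory, Internat. J. Game Theory 38 (2009), doi:10.1007/s00182-008-0142-5.

[4] L. Brim, J. Chaloupka, L. Doyen, R. Gentilini and J.-F. Raskin, Faster algorithms for mean-payoff games, Formal Methods in System Design 38 (2011), 97–118.

[5] C.S. Calude, S. Jain, B. Khoussainov, W. Li and F. Stephan, Deciding parity games in quasipolynomial time, Proc. STOC 2017.

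[6] X. Chen, Y. Li and M. Yannakakis, Computing a fixed point of contraction maps in polynomial queries, Proc. STOC 2024.

[7] W. Czerwiński, L. Daviaud, N. Fijalkow, M. Jurdziński, R. Lazić and P. Parys, Universal trees grow inside separating automata: quasi-polynomial lower bounds for parity games, Proc. SODA 2019.

[8] A. Ehrenfeucht and J. Mycielski, Positional strategies for mean payoff games, Internat. J. Game Theory 8 (1979), 109–113.

[9] E.A. Emerson and C.S. Jutla, Tree automata, mu-calculus and determinacy, Proc. FOCS 1991.

[10] J. Fearnley, How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time, arXiv:2612.02217, 2026.

[11] N. Fijalkow, P. Gawrychowski and P. Ohlmann, Value iteration using universal graphs and the complexity of mean payoff games, Proc. MFCS 2020.

[12] A. Itai, A.G. Konheim and M. Rodeh, A sparse table implementation of priority queues, Proc. ICALP 1981.

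[13] M. Jurdziński and R. Lazić, Succinct progress measures for solving parity games, Proc. LICS 2017.

[14] OpenAI, preprint on a strongly polynomial algorithm for linear programming, Section 6, 2026 (cited through [10]).

[15] A. Soleymani and G. Farina, A quasipolynomial algorithm for $\ell_\infty$ contractions, arXiv:2610.30122, 2026.

[16] B. Woodworth and N. Srebro, Open problem: the oracle complexity of convex optimization with limited memory, Proc. COLT 2019.

[17] J. Yu and M. Blanchard, Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems, arXiv:2611.29320, 2026.
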